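\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\mA}{\mathsf A}
\newcommand{\mB}{\mathsf B}
\newcommand{\mD}{\mathsf D}
\newcommand{\mG}{\mathsf G}
\newcommand{\mI}{\mathsf I}
\newcommand{\mP}{\mathsf P}
\newcommand{\mQ}{\mathsf Q}
\newcommand{\mS}{\mathsf S}
\newcommand{\mU}{\mathsf U}
\newcommand{\mX}{\mathsf X}
\newcommand{\mY}{\mathsf Y}
\newcommand{\mZ}{\mathsf Z}
\newcommand{\ri}{\mathrm i}
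\newcommand{\re}{\mathrm e}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Jl}{J_{\rm lin}}
\newcommand{\Jg}{J_{\rm GMRES}}
\DeclareMathOperator{\curl}{curl}

\title{How far can any preconditioner for the high-frequency Helmholtz and Maxwell equations be reused?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Helmholtz or Maxwell Galerkin matrix with wavenumber $k$ is known to be a good preconditioner for nontrapping problems whose coefficients are within $c/k$ of its own. We ask how much further \emph{any} preconditioner can be reused. We allow arbitrary matrices, which may even depend affinely on the system matrix, and we assume that the discretisation is stable and accurate.

For passive nontrapping problems, one preconditioner formed by adding absorption treats all coefficients within distance $\delta\in[1/k,1]$ in $O(k\delta)$ iterations. Our main result is that this is optimal. For an explicit family of smooth nontrapping Helmholtz problems in 3-d, going below $ck\delta$ GMRES iterations requires at least $\exp(ck^2\delta/\log^2k)$ different preconditioners. An analogous result holds in 2-d, with a loss of at most $\sqrt{\log k}$ in the number of iterations.

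We also treat general affine families of passive nontrapping Helmholtz or Maxwell problems with $s$ parameters, assuming that on some open set the coefficients are regular and isotropic and the $s$ perturbations are linearly independent. The number of preconditioners needed for linear iterations to halve the error in $m\geq16$ steps is of exact order $(1+k\delta/m)^s$. For GMRES with fixed $m\geq 16$, it is of exact order $(k\delta)^s$.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

In uncertainty quantification (UQ) one solves the Helmholtz or time-harmonic Maxwell equations for many different coefficients. At high frequency a good preconditioner is expensive to set up, and so one would like to use each preconditioner many times.

\paragraph{Reusing an exact inverse.}
Let $\mA_1$ and $\mA_2$ be the Galerkin matrices of two problems whose coefficients differ by $\delta$ in $L^\infty$. Let $\rho$ be the norm of the discrete solution operator of the first problem, so that $\rho\sim k$ for a stable discretisation of a nontrapping problem. Spence \cite[Theorem 4.2]{Sp} proved, for both Helmholtz and Maxwell, that
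\begin{equation}\label{eq:known}
\|\mI-\mA_2^{-1}\mA_1\|\leq2\delta\rho\quad\text{if}\quad\delta\rho\leq1/2 .
\end{equation}
This unifies and extends the Helmholtz results of \cite{GGS}, on preconditioning with absorption \cite{EVO}, and of \cite{GPS21}, on ``nearby preconditioning''. One factorisation therefore covers a ball of coefficients with radius $\sim1/k$. A UQ algorithm based on this fact is studied in \cite[\S4.6]{Pe}; for other recent approaches to preconditioning families of wave problems, see \cite{EJ,PPY}.

\paragraph{Reusing an arbitrary preconditioner.}
The example in \cite[Lemma 2.7]{GPS21} shows that the analogue of \eqref{eq:known} at the PDE level is sharp. It does not exclude that some other matrix, designed with the whole family in mind, works on a much larger ball. Nor does it say what is gained by allowing the number of iterations to grow. The question of when an arbitrary Helmholtz preconditioner can be reused is raised, and left open, in \cite[\S1.2]{GPS21}.

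\paragraph{Content of the present paper.}
We prove lower bounds on the number of preconditioners needed for a given number of iterations, together with matching upper bounds. The lower bounds assume nothing about the sparsity, norm, structure or cost of the preconditioners. We do not know of earlier bounds of this kind.

\subsection{Informal statement of the main results}

\paragraph{Set-up at the continuous level.}
We consider the operators
\[
-k^{-2}\nabla\cdot(\mu^{-1}\nabla)-\epsilon\qquad\text{and}\qquad k^{-2}\curl(\mu^{-1}\curl)-\epsilon ,
\]
with coefficients ranging over a family of size $\delta\in[1/k,1]$. In this subsection all problems are nontrapping and \emph{passive} (they do not create energy).

\paragraph{Set-up at the discrete level.}
The discretisation is assumed to be stable and accurate (Definition \ref{def:space}). A \emph{reusable preconditioner} is any matrix that is independent of the system matrix $\mA$, or depends on it affinely. Let $\Jg(m)$ be the least number of reusable preconditioners such that, for every member of the family, one of them makes GMRES halve every residual in $m$ steps. Let $\Jl(m)\geq\Jg(m)$ be the corresponding number for \emph{linear} iterations, such as the fixed-point or Chebyshev iterations, in which the residual polynomial is chosen together with the preconditioner.

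\paragraph{Informal statement of the results.}
\begin{enumerate}
\item (Theorem \ref{thm:upper}.) One preconditioner is enough if $m\geq Ck\delta$. It is formed by both perturbing the coefficients and adding absorption.

\item (Theorem \ref{thm:shell}.) No preconditioner does better, and neither does any moderately large collection of them. For an explicit family of smooth Helmholtz coefficients on a fixed spherical shell in 3-d,
\begin{equation}\label{eq:informal1}
\Jg(m)=1\ \text{ if } m\geq Ck\delta,\qquad
\Jg(m)\geq\exp\Big(\frac{ck^2\delta}{\log^2k}\Big)\ \text{ if } m\leq ck\delta .
\end{equation}
In 2-d the lower bound is $\exp(ck\sqrt\delta/\log k)$, and it holds for $m\leq ck\delta(1+\sqrt\delta\log k)^{-1/2}$.

\item (Theorem \ref{thm:family}.) Consider any Helmholtz or Maxwell family $\epsilon_0+\delta\sum_{j=1}^sy_j\psi_j$, with $y\in[-1,1]^s$, that satisfies the local regularity and independence conditions in Assumption \ref{ass:family}. Then, for $m\geq16$,
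\begin{equation}\label{eq:informal2}
c\Big(1+\frac{k\delta}m\Big)^s\leq\Jl(m)\leq C\Big(1+\frac{k\delta}m\Big)^s .
\end{equation}
For fixed $m\geq16$, also $\Jg(m)\sim(k\delta)^s$. If the coefficients are locally smooth, then $\Jg(m)\geq c(k\delta/m^2)^s$ for all $m$.
\end{enumerate}

\subsection{Discussion}

\subsubsection{Consequences for UQ}
Covering an $s$-parameter family by the balls in \eqref{eq:known} takes $\sim(k\delta)^s$ factorisations. Theorem \ref{thm:family} shows that no other reusable preconditioners achieve a $k$-independent number of iterations with fewer, up to a constant. For random fields with infinitely many modes, the probability that a preconditioner computed from one sample achieves this for an independent sample is smaller than any power of $1/k$. Corollary \ref{cor:random} gives the precise hypotheses.

\subsubsection{Which methods the lower bounds cover}
The lower bounds are proved for any method that searches in a space spanned by polynomials in the coefficients (Definition \ref{def:poly}). This includes all Krylov methods with reusable left or right preconditioners, in any inner product and with or without restarts. It does not include preconditioners that invert parts of the new matrix, such as domain-decomposition methods whose local problems are refactorised. Nor does it include nonlinear preconditioners. Some restriction of this kind is necessary, since an unrestricted algorithm could recover $\mA$ from matrix--vector products and then invert it.

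\subsubsection{The ideas in the proofs, and their relation to earlier work}
The preconditioner in Theorem \ref{thm:upper}(i) is a Galerkin version of the one in the convergent Born series of \cite{OLV}. Its contraction property is due to \cite{OLV} and, for general accretive systems, to \cite{VV}; see also \cite{Ja}. We only add the averaging argument of the mean ergodic theorem, which turns this property into a count that is linear in $\delta\rho$. Theorem \ref{thm:upper}(ii) uses a non-Hermitian analogue of absolute-value preconditioning \cite{VK}.

The main contribution is the lower bounds. They start from the fact that the $m$th Krylov vector is a polynomial of degree $O(m)$ in the coefficients, whereas the solution oscillates on the scale $1/k$ as a function of the coefficients (compare \cite{SW}). Degree arguments of this kind are standard in quantum query complexity \cite{BBCMW}, and \eqref{eq:informal1} resembles the ``no fast-forwarding'' theorem of \cite{BACS}.

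Two difficulties arise here. First, the set of coefficients assigned to a preconditioner is arbitrary. Second, GMRES chooses $m$ scalars that depend non-polynomially on the coefficients. Counting almost-orthogonal solutions, as is done for Green's functions in \cite{EZ}, is not enough, because only $O(k^d)$ waves of wavenumber $O(k)$ can be almost orthogonal. We instead count dimensions in a \emph{tensor product} of restrictions of the solution to disjoint regions (Lemma \ref{lem:count}); this use of tensor products is in the spirit of the Welch bound \cite{We}. To obtain \eqref{eq:informal1}, we construct nontrapping media containing so many independent waveguides that the scalars chosen by GMRES give no advantage.

\subsubsection{What is not proved}
We do not know whether the logarithmic loss in 2-d is necessary; it is absent when $\delta\leq(\log k)^{-2}$. For fixed $s$ we determine how $\Jg(m)$ depends on $k\delta$, but not exactly how it depends on $m$. Finally, the upper bounds need passivity, and so do not in general apply to perfectly-matched layers (PMLs). The lower bounds in Theorem \ref{thm:family} do not need passivity.

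\paragraph{Outline of the rest of the paper.}
The problems are described in \S\ref{sec:problems}, and the iterative methods in \S\ref{sec:recap}. The results are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}.

\section{The Helmholtz and Maxwell problems considered}\label{sec:problems}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, with $d\in\{2,3\}$ for Helmholtz and $d=3$ for Maxwell. Let $k\geq1$, let $\cD=k^{-1}\nabla$ or $k^{-1}\curl$, and let
\[
a(u,v):=(\mu^{-1}\cD u,\cD v)_{L^2}+b(u,v)-(\epsilon u,v)_{L^2},\qquad u,v\in\cH .
\]
The space $\cH$ (a subspace of $H^1(\Omega)$ or $H(\curl;\Omega)$) and the continuous form $b$ encode the boundary conditions, as in \cite[\S2]{Sp}. We use only the following facts.
\begin{itemize}
\item $\|v\|_\cH^2\geq\|\cD v\|_{L^2}^2+\|v\|_{L^2}^2$ for all $v\in\cH$.
\item If $v$ has compact support in $\Omega$ and $v,\cD v\in L^2$, then $v\in\cH$, equality holds above, and $b(v,\cdot)=b(\cdot,v)=0$.
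\end{itemize}
Let $\cA:\cH\to\cH^*$ be the operator associated with $a$. We call $a$ \emph{passive} if $\Im a(v,v)\leq0$ for all $v\in\cH$. This holds for real symmetric coefficients with an impedance condition, and for the Helmholtz equation with real symmetric coefficients and the exact Dirichlet-to-Neumann map.

In the families below, $\mu$ and $b$ are fixed and $\epsilon=\epsilon_y$ is affine in $y\in[-1,1]^s$. We write $a_y$ and $\cA_y$ accordingly. Given a right-hand side $F\in\cH^*$ independent of $y$, we put $u_y:=\cA_y^{-1}F$. The symbols $\Prob$ and $\Ex$ refer to uniformly distributed $y$.

\begin{assumption}[General $s$-parameter families]\label{ass:family}
Let $s,\sigma\geq1$ be integers, let $1/k\leq\delta\leq1$, and let
\[
\epsilon_y=\epsilon_0+\delta\sum_{j=1}^sy_j\psi_j,
\]
where the $\psi_j\in L^\infty(\Omega)$ are real, scalar and independent of $k$. There are an open set $U\subset\Omega$ and a constant $C_0$, both independent of $k$, $\delta$ and $y$, such that
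\begin{itemize}
\item[(i)] on $U$, $\mu=I$ and $\epsilon_y$ is a real scalar with $\epsilon_y\geq1/C_0$;
\item[(ii)] $\epsilon_0,\psi_1,\dots,\psi_s$ have $C^{\sigma+3}(U)$ norms at most $C_0$, and $\psi_1,\dots,\psi_s$ are linearly independent on $U$;
\item[(iii)] $\|\cA_y^{-1}\|_{\cH^*\to\cH}\leq C_0k$ for all $y\in[-1,1]^s$.
\end{itemize}
\end{assumption}

The set $U$ need not be connected, so that piecewise-constant $\psi_j$ are allowed. The bound in (iii) is what we mean by \emph{nontrapping}; for sufficient conditions see \cite{GPS19,CMS} and \cite[Remark 3.3]{Sp}.

In the second family, $s$ is allowed to grow with $k$. Write $x=r\theta$ with $\theta\in S^{d-1}$. Fix $c_0\in(0,1/3)$ such that, for every $s\geq2$, the sphere $S^{d-1}$ contains $s$ disjoint caps of geodesic radius $3\ell$, where $\ell:=c_0s^{-1/(d-1)}$.

\begin{definition}[The waveguide family]\label{def:shell}
Let $\Omega=\{1<r<2\}$ and $\Gamma=\{r=2\}$. Let $\cH=\{v\in H^1(\Omega):v=0\text{ on }r=1\}$, with $\|v\|_\cH^2=k^{-2}\|\nabla v\|_{L^2}^2+\|v\|_{L^2}^2$. Let $\mu=I$ and
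\[
b(u,v)=-\ri k^{-1}\int_\Gamma u\overline v,\qquad F(v)=k^{-1}\int_\Gamma\overline v .
\]
Let $1/k\leq\delta\leq1$, and let $s\geq2$ be an even integer such that
\begin{equation}\label{eq:adm}
k\sqrt\delta\,\ell\geq8\log k .
\end{equation}
Let $\theta_1,\dots,\theta_s$ be the centres of $s$ disjoint caps of radius $3\ell$. Fix $\omega\in C_c^\infty((-1,1);[0,1])$ equal to $1$ on $[-\frac12,\frac12]$, and put $\omega_j(\theta):=\omega(\operatorname{dist}(\theta,\theta_j)/\ell)$. Finally, let
\[
\epsilon_y(r\theta):=1+\frac{W_y(\theta)}{r^2},\qquad W_y:=\frac\delta4\sum_{j=1}^s(3+y_j)\,\omega_j .
\]
\end{definition}

This is the Helmholtz equation outside a sound-soft ball, with $k^{-1}\partial_ru-\ri u=1$ on $\Gamma$. The coefficients are smooth and satisfy $1\leq\epsilon_y\leq1+\delta$. They may vary rapidly in $\theta$, but they are uniformly nontrapping.

\begin{lemma}[The waveguide family is nontrapping]\label{lem:nontrap}
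In Definition \ref{def:shell}, $\|\cA_y^{-1}\|_{\cH^*\to\cH}\leq Ck$ and $\|u_y\|_\cH\leq C$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We use a Morawetz-type identity. Suppose that $a_y(u,v)=(f,v)_{L^2(\Omega)}+k^{-1}(g,v)_{L^2(\Gamma)}$ for all $v\in\cH$. Expand $r^{(d-1)/2}u$, $r^{(d-1)/2}f$ and $2^{(d-1)/2}g$ in an orthonormal eigenbasis of the self-adjoint operator $-k^{-2}\Delta_{S^{d-1}}-W_y$. Corresponding coefficients $w(r)$, $\hat f(r)$ and $\hat g$ satisfy
\[
-k^{-2}w''+(\nu r^{-2}-1)w=\hat f,\qquad w(1)=0,\qquad k^{-1}w'(2)=\Big(\ri+\frac{d-1}{4k}\Big)w(2)+\hat g .
\]
Here $\nu$ is the eigenvalue plus $(d-1)(d-3)/(4k^2)$, so that $\nu\geq-2$. Multiplying by $\overline w$, integrating, and taking imaginary parts gives $|w(2)|^2\leq2k\|\hat f\|\|w\|+|\hat g|^2$.

Let $\mathcal E:=k^{-2}|w'|^2+(1-\nu r^{-2})|w|^2$. Then $\mathcal E(1)\geq0$, $\mathcal E(2)\leq C(|w(2)|^2+|\hat g|^2)$, and
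\[
(r^2\mathcal E)'=2r\big(k^{-2}|w'|^2+|w|^2\big)-2r^2\Re(\hat f\,\overline{w'}).
\]
Integration over $(1,2)$ and Young's inequality give $k^{-2}\|w'\|^2+\|w\|^2\leq C(k^2\|\hat f\|^2+|\hat g|^2)$. Summing over the basis, we find
\[
\|u\|_{L^2(\Omega)}+\|u\|_{L^2(\Gamma)}\leq C\big(k\|f\|_{L^2(\Omega)}+\|g\|_{L^2(\Gamma)}\big).
\]
Taking the real part of the equation with $v=u$ gives the same bound on $\|u\|_\cH$. Existence follows from the Fredholm alternative. The bound for data in $\cH^*$ follows from that for data in $L^2$ by \cite[Lemma 3.2]{Sp}, which states that $\|\cA^{-1}\|_{\cH^*\to\cH}\leq C(1+\|\cA^{-1}\|_{L^2\to\cH})$, with $C$ depending only on the constants in the G\aa rding inequality.
\end{proof}

\section{Recap of Krylov methods, and the meaning of ``reuse''}\label{sec:recap}

Let $\cH_N\subset\cH$ have basis $\{\phi_j\}_{j=1}^N$, and let $\mA_{ij}=a(\phi_j,\phi_i)$. We identify elements of $\cH_N$ with their coefficient vectors. Let $\mD$ be the Gram matrix of the basis in $\cH$, so that $\|\cdot\|_\mD$ is the norm of $\cH$; the same symbol denotes the induced matrix norm. The reciprocal of the discrete inf-sup constant is
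\[
\rho(\mA):=\|\mD^{1/2}\mA^{-1}\mD^{1/2}\|_2 .
\]

\begin{definition}[Stable and accurate spaces]\label{def:space}
The space $\cH_N$ is \emph{stable}, with constant $C_1$, if $\rho(\mA_y)\leq C_1k$ for all $y$. It is \emph{$\tau$-accurate} for $F$ if, for all $y$, there is a Galerkin solution $u_{y,N}$ with $\|u_y-u_{y,N}\|_\cH\leq\frac\tau2\|u_y\|_\cH$.
\end{definition}

The upper bounds use only stability, for which sufficient conditions are given in \cite[\S4.3]{Sp}. The lower bounds use only accuracy, for one right-hand side. For the Helmholtz families above, both properties hold on all sufficiently fine meshes, by asymptotic quasi-optimality and \cite[Corollary 4.9]{Sp}.

Let $\Pi_m$ be the set of polynomials $p$ of degree at most $m$ with $p(0)=1$. Recall that $m$ steps of GMRES in the $\mD$ inner product, applied to a matrix $\mX$ with initial residual $v$, give the residual norm $\min_{p\in\Pi_m}\|p(\mX)v\|_\mD$.

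\begin{definition}[Reusable preconditioners]\label{def:reuse}
A \emph{reusable preconditioner} is an affine map $\mP:\mathbb C^{N\times N}\to\mathbb C^{N\times N}$. It is \emph{fixed} if the map is constant. Put $\mX_y:=\mP(\mA_y)\mA_y$.
\begin{itemize}
\item $\mP$ \emph{serves $y$ in $m$ GMRES steps} if $\min_{p\in\Pi_m}\|p(\mX_y)v\|_\mD\leq\frac12\|v\|_\mD$ for all $v\in\mathbb C^N$.
\item A pair $(\mP,p)$ with $p\in\Pi_m$ \emph{serves $y$ in $m$ linear steps} if $\|p(\mX_y)\|_\mD\leq\frac12$.
\end{itemize}
$\Jg(m)$ is the least number of reusable preconditioners that together serve all $y$ in $m$ GMRES steps. $\Jl(m)$ is the least number of pairs that together serve all $y$ in $m$ linear steps.
\end{definition}

The preconditioners may depend in any way on $k$, $\delta$, $m$, $\cH_N$ and the family.

\begin{definition}[Polynomial search spaces]\label{def:poly}
Let $n,m\geq1$. A \emph{search space of type $(n,m)$} is a family of subspaces
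\[
\cK(y)=\operatorname{span}\{z_1(y),\dots,z_n(y)\},
\]
where each $z_i$ is a polynomial in $y$ of total degree at most $m$ with coefficients in $\cH$. We say that $\cK$ \emph{$\tau$-approximates} $u_y$ if $\|u_y-z\|_\cH\leq\tau\|u_y\|_\cH$ for some $z\in\cK(y)$.
\end{definition}

\begin{lemma}[Krylov spaces are polynomial search spaces]\label{lem:krylov}
Let $0<\tau\leq1$ and $l:=\lceil\log_2(4/\tau)\rceil$, and let $\cH_N$ be $\tau$-accurate for $F$. For every reusable $\mP$, there is a search space of type $(lm,2lm)$ that $\tau$-approximates $u_y$ whenever $\mP$ serves $y$ in $m$ GMRES steps. The same holds for pairs $(\mP,p)$ and linear steps, with type $(1,2lm)$.
\end{lemma}

\begin{proof}
Let $\mathbf F=\mA_yu_{y,N}$ be the load vector, which is independent of $y$. Suppose that $\mP$ serves $y$. Using Definition \ref{def:reuse} $l$ times, we obtain $\tilde p\in\Pi_{lm}$ with
\[
\|\tilde p(\mX_y)u_{y,N}\|_\mD\leq\tfrac\tau4\|u_{y,N}\|_\mD\leq\tfrac\tau2\|u_y\|_\cH .
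\]
Thus $z:=u_{y,N}-\tilde p(\mX_y)u_{y,N}$ satisfies $\|u_y-z\|_\cH\leq\tau\|u_y\|_\cH$. Since $\tilde p(0)=1$, $z$ is a linear combination of the vectors $\mX_y^j\mP(\mA_y)\mathbf F$, $0\leq j<lm$. These are polynomials in $y$ of degree at most $2j+1$. For a pair $(\mP,p)$ we take $\tilde p=p^l$. The linear combination is then independent of $y$, and $z$ is a single polynomial.
\end{proof}

\section{Statement of the main results}\label{sec:main}

\subsection{The upper bound: perturbing the coefficients and adding absorption}

\begin{theorem}[One preconditioner for a ball of any radius]\label{thm:upper}
Let $a_1$ and $a_2$ be forms as in \S\ref{sec:problems}, with the same $b$, such that
\[
\|\mu_1^{-1}-\mu_2^{-1}\|_{L^\infty}+\|\epsilon_1-\epsilon_2\|_{L^\infty}\leq\delta
\]
for some $\delta>0$. Suppose that $a_1$ is passive and $\rho(\mA_1)\leq\rho$.

(i) The formula
\begin{equation}\label{eq:P}
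\mP(\mA_1):=\Big(\mI-\frac{\ri}{2\delta}\mD^{-1}(\mA_1-\mA_2)\Big)(\mA_2-2\ri\delta\mD)^{-1}
\end{equation}
defines a reusable preconditioner. With $p_m(\lambda):=\frac1{m+1}\sum_{j=0}^m(1-\lambda)^j\in\Pi_m$,
\begin{equation}\label{eq:upper}
\big\|p_m\big(\mP(\mA_1)\mA_1\big)\big\|_\mD\leq\frac{4(1+\delta\rho)}{m+1}.
\end{equation}

(ii) There are a fixed preconditioner $\mP$ and $p\in\Pi_m$, depending only on $\mA_2,\mD,\delta$ and $\rho$, such that $\|p(\mP\mA_1)\|_\mD\leq\frac12$ and
\[
m\leq C(1+\delta\rho)\log\big(2+\|\cA_2\|_{\cH\to\cH^*}/\delta\big).
\]
Here $C$ is an absolute constant.
\end{theorem}

Unlike \eqref{eq:known}, the theorem has no smallness condition on $\delta\rho$. The polynomial $p_m$ corresponds to averaging the iterates of the preconditioned fixed-point iteration. The two matrices inverted in \eqref{eq:P} do not depend on $\mA_1$.

\subsection{The main results: lower bounds for every preconditioner}

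\begin{theorem}[The threshold $m\sim k\delta$]\label{thm:shell}
There are $c,C,k_0>0$ and $\tau\in(0,1]$, depending only on $d$, such that the following holds for the waveguide family with $k\geq k_0$.

(i) For every search space $\cK$ of type $(n,m)$,
\begin{equation}\label{eq:shell}
\Prob\big(\cK\text{ $\tau$-approximates }u_y\big)\leq\bigg(\frac{Cm}{k\delta}\Big(1+\frac ns\Big)\bigg)^{s/2}.
\end{equation}

(ii) Let $s$ be the largest even integer allowed by \eqref{eq:adm}, so that $s\geq c(k\sqrt\delta/\log k)^{d-1}$. Let $\cH_N$ be $\tau$-accurate for $F$, and suppose that
\begin{equation}\label{eq:threshold}
1\leq m\leq\begin{cases}ck\delta,&d=3,\\ ck\delta\,(1+\sqrt\delta\log k)^{-1/2},&d=2.\end{cases}
\end{equation}
Then any reusable preconditioner serves $y$ in $m$ GMRES steps with probability at most $\re^{-s}$. In particular, $\Jg(m)\geq\re^s$.

(iii) If $\cH_N$ is stable and $m\geq8(1+C_1k\delta)$, then $\Jg(m)=\Jl(m)=1$.
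\end{theorem}

\begin{theorem}[The number of preconditioners for an $s$-parameter family]\label{thm:family}
Suppose that Assumption \ref{ass:family} holds, and let $t:=\lceil(s+1)/\sigma\rceil$. There are $c,C>0$ and $\tau\in(0,1]$, depending only on $U,C_0,\sigma$ and $\psi_1,\dots,\psi_s$, and there is $F\in\cH^*$, depending only on these and on $k$, such that the following holds.

(i) For every search space $\cK$ of type $(n,m)$,
\begin{equation}\label{eq:family}
\Prob\big(\cK\text{ $\tau$-approximates }u_y\big)\leq C\Big(\frac{n^tm}{k\delta}\Big)^s .
\end{equation}

(ii) If $\cH_N$ is $\tau$-accurate for $F$, then
\[
\Jl(m)\geq c\Big(\frac{k\delta}{m}\Big)^s\qquad\text{and}\qquad\Jg(m)\geq c\Big(\frac{k\delta}{m^{1+t}}\Big)^s .
\]
These bounds hold even if only a set of $y$ of probability $1/2$ has to be served.

(iii) If the forms $a_y$ are passive, $\cH_N$ is stable and $m\geq16$, then
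\[
\Jg(m)\leq\Jl(m)\leq C\Big(1+\frac{C_1k\delta}m\Big)^s .
\]
\end{theorem}

Since $\Jl\geq1$, Parts (ii) and (iii) give \eqref{eq:informal2}. If the coefficients are $C^{s+4}$ on $U$, then one can take $t=1$. Part (i) of each theorem involves no discretisation: it says that the search space contains no good approximation to the solution of the PDE.

\subsection{Consequences for infinite-dimensional families}

\begin{corollary}[Random fields]\label{cor:random}
Let $\epsilon_y=\epsilon_0+\sum_{j=1}^\infty y_j\psi_j$, with the $y_j$ independent and uniform on $[-1,1]$. Suppose that Assumption \ref{ass:family} holds with $\delta=1$ and $s=\infty$, and that
\begin{equation}\label{eq:sum}
\sum_{j=1}^\infty\big(\|\psi_j\|_{L^\infty(\Omega)}+\|\psi_j\|_{C^{\sigma+3}(U)}\big)<\infty .
\end{equation}
Given $M,\kappa>0$, there are $C,\tau>0$ independent of $k$, and a right-hand side $F$, with the following property. If $\cH_N$ is $\tau$-accurate for $F$, then any given reusable preconditioner (in Case (a), any given pair) serves $y$ with probability at most $Ck^{-M}$ in each of these cases:
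\begin{itemize}
\item[(a)] $m\leq k^{1-\kappa}$ linear steps;
\item[(b)] $m\leq(1+\log k)^M$ GMRES steps;
\item[(c)] $m\leq k^{1/2-\kappa}$ GMRES steps, provided that the hypotheses hold for every $\sigma$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $s\geq\max\{M+1,M/\kappa\}$, and in Case (c) take $\sigma=s+1$. Condition on $(y_j)_{j>s}$ and absorb these terms into $\epsilon_0$. By \eqref{eq:sum}, Assumption \ref{ass:family} holds with one constant $C_0$ for all values of $(y_j)_{j>s}$. Hence $F$, $\tau$ and $C$ in Theorem \ref{thm:family} do not depend on these values. The result now follows from Lemma \ref{lem:krylov} and \eqref{eq:family}.
\end{proof}

For example, draw $k^{M/3}$ independent samples, and compute from each a reusable preconditioner in any way. In Cases (b) and (c), with probability at least $1-Ck^{-M/3}$, none of these preconditioners serves any of the other samples.

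\begin{remark}[Coefficients with bounded derivatives]
Let $\sigma\geq3$ be an integer. The waveguide family satisfies $\|\epsilon_y-1\|_{C^\sigma}\leq C\delta\ell^{-\sigma}$. Given $m\leq ck$, take $\delta=C'm/k$ and $\ell\sim C'\delta^{1/\sigma}$ with $C'$ large. Then \eqref{eq:adm} holds for large $k$, and $\|\epsilon_y-1\|_{C^\sigma}\leq1$. For $\tau$-accurate spaces, \eqref{eq:shell} and Lemma \ref{lem:krylov} give
\[
\Jl(m)\geq\exp\big(c(k/m)^{(d-1)/\sigma}\big).
\]
The same holds for $\Jg(m)$, with $m$ replaced by $m^2$ in the choices and on the right-hand side.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

After passing to an $\cH$-orthonormal basis, we may assume that $\mD=\mI$. Write $\Re\mX=(\mX+\mX^*)/2$. The hypotheses give
\[
\Re(\ri\mA_1)\geq0,\qquad\|\mA_1^{-1}\|\leq\rho,\qquad\|\mA_1-\mA_2\|\leq\delta .
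\]
Let $\mQ:=\mI-\frac\ri{2\delta}(\mA_1-\mA_2)$ and
\[
\mB:=\ri(\mA_2-2\ri\delta\mI)=\ri\mA_1+2\delta\mQ .
\]
Then $\|\mI-\mQ\|\leq\frac12$ and $\Re\mB\geq\delta\mI$, so that $\mQ$ and $\mB$ are invertible.

\paragraph{Proof of (i).}
Let $\mX:=\mP(\mA_1)\mA_1=\mQ\mB^{-1}\ri\mA_1$. Then
\[
\mX^{-1}=\mQ^{-1}+2\delta(\ri\mA_1)^{-1},\qquad\text{and so}\qquad\|\mX^{-1}\|\leq2(1+\delta\rho).
\]
For any invertible $\mY$, the identity $\mI-(\mI-\mY)^*(\mI-\mY)=\mY^*(2\Re\mY^{-1}-\mI)\mY$ shows that $\|\mI-\mY\|\leq1$ if and only if $\Re\mY^{-1}\geq\frac12\mI$. Since $\Re(\ri\mA_1)^{-1}\geq0$, we have $\Re\mX^{-1}\geq\Re\mQ^{-1}\geq\frac12\mI$, and hence $\|\mI-\mX\|\leq1$. The bound \eqref{eq:upper} follows from
\[
(m+1)\,p_m(\mX)=\big(\mI-(\mI-\mX)^{m+1}\big)\mX^{-1}.
\]

\paragraph{Proof of (ii).}
Write $\mB=\mG^{1/2}(\mI+\ri\mS)\mG^{1/2}$, with $\mG=\Re\mB$ and $\mS$ Hermitian. Let
\[
\mZ:=(\mI+\mS^2)^{1/4}\mG^{1/2},\qquad\mP:=\ri(\mZ^*\mZ)^{-1}.
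\]
These matrices depend only on $\mA_2$ and $\delta$. The matrix $\mU:=\mZ^{-*}\mB\mZ^{-1}=(\mI+\ri\mS)(\mI+\mS^2)^{-1/2}$ is unitary. Also $\mG\leq\mZ^*\mZ\leq\mB^*\mG^{-1}\mB$, so that
\begin{equation}\label{eq:Z}
\|\mZ^{-1}\|^2\leq1/\delta,\qquad\|\mZ\|\|\mZ^{-1}\|\leq\|\mB\|/\delta .
\end{equation}
The matrix
\[
\mY:=\mZ\mP\mA_1\mZ^{-1}=\mZ^{-*}\ri\mA_1\mZ^{-1}=\mU-2\delta\mZ^{-*}\mQ\mZ^{-1}
\]
satisfies $\Re\mY\geq0$ and $\|\mY\|\leq4$. Two applications of the resolvent identity give
\[
\mY^{-1}=\mU^{-1}+\mU^{-1}\mZ^{-*}\big(2\delta\mQ+4\delta^2\mQ(\ri\mA_1)^{-1}\mQ\big)\mZ^{-1}\mU^{-1},
\]
and therefore $\|\mY^{-1}\|\leq4+9\delta\rho$.

Let $T:=8(4+9\delta\rho)$ and $f(\lambda):=(1-\re^{-T\lambda})/(T\lambda)$. Since $\|\re^{-T\mY}\|\leq1$, we have $\|f(\mY)\|\leq\frac14$. Let $\tilde p$ be the Taylor polynomial of $f$ at $0$ of degree $n=\lceil8\re T\rceil$. Then $\tilde p(0)=1$ and
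\[
\|f(\mY)-\tilde p(\mY)\|\leq\sum_{j>n}(4\re T/j)^j\leq\tfrac14 .
\]
Thus $\|\tilde p(\mY)\|\leq\frac12$. By \eqref{eq:Z}, the polynomial $p=\tilde p^{\,l}$ with $l=\lceil\log_2(2\|\mB\|/\delta)\rceil$ has the required properties. \qed

\subsection{Counting dimensions in a tensor product}

Both lower bounds rest on the next lemma. We refer to the vectors $e_i(y)$ in it as \emph{probes}.

\begin{lemma}\label{lem:count}
For $i=1,\dots,q$, let $T_i$ be a linear map from $\cH$ to a Hilbert space $\mathcal Z_i$, and let $e_i:[-1,1]^s\to\mathcal Z_i$ be continuous. Suppose that
\begin{equation}\label{eq:schur}
\sup_y\ \Ex_{y'}\prod_{i=1}^q\big|\big(e_i(y),e_i(y')\big)\big|\leq\beta .
\end{equation}
Let $\cK$ be a search space of type $(n,m)$ and let $\gamma>0$. Let $\mathcal S$ be the set of $y$ for which some $z\in\cK(y)$ satisfies
\begin{equation}\label{eq:corr}
\big|\big(T_iz,e_i(y)\big)\big|>\gamma\|T_iz\|\quad\text{for all }i .
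\end{equation}
Then
\[
\Prob(\mathcal S)\leq\gamma^{-2q}\beta\binom{n+q-1}{q}\binom{qm+s}{s}.
\]
\end{lemma}

\begin{proof}
For $z=\sum_{j=1}^n\alpha_jz_j(y)$, consider
\[
T_1z\otimes\dots\otimes T_qz\in\mathcal Z:=\mathcal Z_1\otimes\dots\otimes\mathcal Z_q .
\]
This is a polynomial in $(\alpha,y)$ that is homogeneous of degree $q$ in $\alpha\in\mathbb C^n$ and has degree at most $qm$ in $y$. It therefore always lies in the span $\mathcal V\subset\mathcal Z$ of its coefficients. The space $\mathcal V$ is independent of $\alpha$ and $y$, and counting monomials gives
\[
\dim\mathcal V\leq\binom{n+q-1}{q}\binom{qm+s}{s}.
\]

Let $e(y):=e_1(y)\otimes\dots\otimes e_q(y)$, and let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. If \eqref{eq:corr} holds, then every $T_iz$ is nonzero, and multiplying the $q$ inequalities shows that $\|P_{\mathcal V}e(y)\|>\gamma^q$.

Define $R:\mathcal Z\to L^2([-1,1]^s,\Prob)$ by $(Rw)(y)=(w,e(y))$. The operator $RR^*$ has the Hermitian kernel $(e(y'),e(y))$. By \eqref{eq:schur} and Schur's test, $\|R\|^2\leq\beta$. Summing over an orthonormal basis of $\mathcal V$ gives $\Ex\|P_{\mathcal V}e(y)\|^2\leq\beta\dim\mathcal V$. The set $\mathcal S$ is relatively open, and the result follows from Markov's inequality.
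\end{proof}

To verify \eqref{eq:schur} we use the standard non-stationary phase bound. If $A$ has compact support in a fixed ball, $\Phi$ is real, $\|A\|_{C^\sigma}+\|\nabla\Phi\|_{C^\sigma}\leq C$, and $|\nabla\Phi|\geq c$ on that ball, then $\sigma$ integrations by parts give
\begin{equation}\label{eq:nonstat}
\Big|\int A\,\re^{\ri\lambda\Phi}\Big|\leq C'(1+\lambda)^{-\sigma}\quad\text{for }\lambda\geq0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:family}}\label{sec:prooffamily}

On $U$, let $L_y$ be $-k^{-2}\Delta-\epsilon_y$ or $k^{-2}\curl\curl-\epsilon_y$, as appropriate. Let $\hat x_1$ and $\hat x_2$ be the first two coordinate vectors.

\paragraph{Step 1: balls that detect every parameter.}
The $\psi_i$ are continuous and linearly independent on $U$. Hence there are points $x^1,\dots,x^s\in U$ for which the matrix $(\psi_i(x^j))$ is invertible. Take small disjoint balls $B_j\Subset U$ centred at these points. By continuity, for all $y,y'$ there is a $j$ such that
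\begin{equation}\label{eq:detect}
|\epsilon_y-\epsilon_{y'}|\geq c\,\delta|y-y'|\quad\text{on }B_j .
\end{equation}

Let $\Sigma_j$ be the hyperplane through $x^j$ with normal $\hat x_1$. After shrinking the balls, by an amount depending only on $C_0$, $s$ and the points $x^j$, the method of characteristics gives real functions $S_j=S_j(\cdot,y)$ on $B_j$ with
\[
|\nabla S_j|^2=\epsilon_y,\qquad S_j=0\text{ on }\Sigma_j,\qquad\partial_1S_j>0 .
\]
The characteristic flow is $C^{\sigma+2}$ jointly in the initial point and the parameter $\delta y$, with uniform bounds. The same is therefore true of $\nabla S_j$ as a function of $(x,\delta y)$. In particular,
\begin{equation}\label{eq:phase}
\|\nabla S_j(\cdot,y)\|_{C^{\sigma+2}}\leq C,\qquad\|\nabla S_j(\cdot,y)-\nabla S_j(\cdot,y')\|_{C^{\sigma}}\leq C\delta|y-y'| .
\end{equation}

Fix $\chi_j\in C_c^\infty(B_j;[0,1])$ equal to $1$ near $x^j$. For Helmholtz, put $\xi=\xi_j=1$. For Maxwell, put
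\[
\xi=\hat x_2,\qquad\xi_j=\hat x_2-\epsilon_y^{-1}(\partial_2S_j)\nabla S_j,
\]
so that $\xi_j\cdot\nabla S_j=0$ in $B_j$ and $\xi_j=\xi$ on $\Sigma_j$. In both cases, for a scalar amplitude $A$, the term of order $k^0$ in $L_y(A\xi_j\re^{\pm\ri kS_j})$ vanishes.

\paragraph{Step 2: the right-hand side.}
Let
\[
F(v):=k^{-1}\sum_{j=1}^s\int_{\Sigma_j}\chi_j\,\xi\cdot\overline v .
\]
This is independent of $y$. For Maxwell it pairs the tangential trace of $v$ with a smooth field, so that $F\in\cH^*$ in both cases. To bound $u_y$, let
\[
w:=\frac\ri2\sum_{j=1}^s\epsilon_y^{-1/2}\chi_j\,\xi_j\,\re^{\ri k|S_j|}.
\]
This function is Lipschitz and compactly supported, and $\|w\|_\cH\leq C$. Away from the $\Sigma_j$, Step 1 gives $|L_yw|\leq C/k$. Across $\Sigma_j\cap B_j$, the derivative $\partial_1w$ jumps by $-k\chi_j\xi$. For Maxwell, $\operatorname{div}w$ does not jump, because $\xi\cdot\hat x_1=0$, and $\curl\curl=-\Delta+\nabla\operatorname{div}$. In both cases, therefore, $\cA_yw=F+g$ with $\|g\|_{L^2}\leq C/k$. Assumption \ref{ass:family}(iii) now gives
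\begin{equation}\label{eq:ubound}
\|u_y\|_\cH=\|w-\cA_y^{-1}g\|_\cH\leq C .
\end{equation}

\paragraph{Step 3: the probes.}
Let $v_j:=\chi_j\xi_j\re^{\ri kS_j}$ and $e_j(y):=kL_yv_j\in L^2(B_j)$. By Step 1, $e_j(y)=A_j\re^{\ri kS_j}$, where $A_j$ is supported in $\operatorname{supp}\chi_j$ and $\|A_j\|_{C^\sigma}\leq C$. Since $\epsilon_y$ is real on $B_j$, integration by parts gives
\begin{equation}\label{eq:probe}
\big(u_y,e_j(y)\big)_{L^2}=k\,a_y(u_y,v_j)=kF(v_j)=\int_{\Sigma_j}\chi_j^2\geq c .
\end{equation}

Given $y\neq y'$, choose $j$ as in \eqref{eq:detect}. On $B_j$,
\[
|\nabla S_j(\cdot,y)-\nabla S_j(\cdot,y')|\geq\big|\epsilon_y^{1/2}-\epsilon_{y'}^{1/2}\big|\geq c\,\delta|y-y'| .
\]
By \eqref{eq:phase}, we can apply \eqref{eq:nonstat} to $(e_j(y),e_j(y'))$ with $\lambda=k\delta|y-y'|$. The inner products for the other indices are bounded, and so
\begin{equation}\label{eq:decor}
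\prod_{j=1}^s\big|\big(e_j(y),e_j(y')\big)\big|\leq C\big(1+k\delta|y-y'|\big)^{-\sigma}.
\end{equation}

\paragraph{Step 4: proof of (i).}
Let $T_j:\cH\to L^2(B_j)$ be restriction. We apply Lemma \ref{lem:count} with each pair $(T_j,e_j)$ repeated $t$ times, so that $q=st$. Since $\sigma t>s$, \eqref{eq:decor} gives \eqref{eq:schur} with $\beta=C(k\delta)^{-s}$.

Suppose that $\|u_y-z\|_\cH\leq\tau\|u_y\|_\cH$. If $\tau$ is small enough, then \eqref{eq:ubound} and \eqref{eq:probe} give $|(T_jz,e_j(y))|\geq c/2$ and $\|T_jz\|\leq C$ for all $j$. Hence \eqref{eq:corr} holds with $\gamma$ independent of $k$, $\delta$ and $y$. The bound \eqref{eq:family} follows, because
\[
\binom{n+q-1}q\leq n^{st}\qquad\text{and}\qquad\binom{qm+s}s\leq Cm^s .
\]

\paragraph{Step 5: proof of (ii) and (iii).}
By (i) and Lemma \ref{lem:krylov}, one pair serves a set of probability at most $C(m/(k\delta))^s$ in $m$ linear steps. Similarly, one preconditioner serves a set of probability at most $C(m^{1+t}/(k\delta))^s$ in $m$ GMRES steps. A union bound gives (ii).

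For (iii), let $\delta':=m/(16C_1k)$. Divide $[-1,1]^s$ into at most $C(1+\delta/\delta')^s$ cubes, on each of which $\epsilon_y$ is within $\delta'$ in $L^\infty$ of its value at the centre. On each cube, apply Theorem \ref{thm:upper}(i) with radius $\delta'$, with $\rho=C_1k$, and with $a_2$ the form at the centre. The right-hand side of \eqref{eq:upper} is then $(4+m/4)/(m+1)\leq\frac12$. \qed

\begin{remark}[Prescribed sources]
In UQ the right-hand side is usually given. Part (i) holds, with $t=s+1$, for any $F\neq0$ that vanishes on $U$ and illuminates $U$. By the latter we mean that, for every ball $B\subset U$, $\|u_y\|_{L^2(B)}\geq c_B\|u_y\|_\cH$ with $c_B>0$ independent of $k$, $\delta$ and $y$. The constants then depend also on the $c_B$.

To see this, take $T_jz=\chi_jz$ and $e_j(y)=\chi_ju_y/\|u_y\|_\cH$. Illumination gives \eqref{eq:corr} whenever $\|u_y-z\|_\cH\leq\tau\|u_y\|_\cH$ with $\tau$ small. With $j$ as in \eqref{eq:detect}, let $\zeta=\chi_j^2/(\epsilon_y-\epsilon_{y'})$. Expanding the identity $a_y(u_y,\zeta u_{y'})-\overline{a_{y'}(u_{y'},\zeta u_y)}=0$ gives
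\[
|(\chi_ju_y,\chi_ju_{y'})_{L^2}|\leq\frac Ck\|\nabla\zeta\|_{L^\infty}\|u_y\|_\cH\|u_{y'}\|_\cH\leq\frac{C\|u_y\|_\cH\|u_{y'}\|_\cH}{k\delta|y-y'|}.
\]
Thus \eqref{eq:decor} holds with $\sigma$ replaced by $1$, and Step 4 applies.
\end{remark}

\subsection{Proof of Theorem \ref{thm:shell}}

We now need estimates that are uniform in $s$. We obtain them from guided modes, which give probes that each depend on only one parameter. In this subsection all constants depend only on $d$, and $k\geq k_0$ with $k_0$ large. Let $D_j(\varrho)\subset S^{d-1}$ be the cap with centre $\theta_j$ and radius $\varrho$.

\paragraph{Step 1: the guided modes.}
Fix $j$ and put $\eta:=\delta(3+y_j)/4\in[\delta/2,\delta]$. The lowest eigenvalue $-E(\eta)$ of
\[
-k^{-2}\Delta_{S^{d-1}}-\eta\,\omega_j
\]
is simple. Let $\varphi>0$ be the corresponding eigenfunction with $\|\varphi\|_{L^2(S^{d-1})}=1$. Both $E$ and $\varphi$ depend smoothly on $\eta$. A trial function supported in $D_j(\ell/2)$ shows that
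\[
\eta-E=k^{-2}\|\nabla\varphi\|^2+\eta\int(1-\omega_j)\varphi^2\leq C(k\ell)^{-2}\leq\delta/4,
\]
where the last inequality uses \eqref{eq:adm}. Also $E\leq\eta\int\omega_j\varphi^2$, and first-order perturbation theory gives $E'(\eta)=\int\omega_j\varphi^2$. Therefore
\begin{equation}\label{eq:E}
\frac\delta4\leq E\leq\delta,\qquad\ell\|\nabla\varphi\|\leq C,\qquad\frac14\leq E'(\eta)=\int\omega_j\varphi^2\leq1 .
\end{equation}

Let $D=D_j(\ell)$. Since $d-1\leq2$, the rescaled Sobolev inequality and \eqref{eq:E} give $\|\varphi\|_{L^4(D)}\leq C\ell^{-(d-1)/4}$. By H\"older's inequality,
\[
\tfrac18\leq\|\varphi\|_{L^2(D)}^3\leq\|\varphi\|_{L^1(D)}\|\varphi\|_{L^4(D)}^2 ,
\]
and so
\begin{equation}\label{eq:mass}
\int_{D_j(\ell)}\varphi\geq c\,s^{-1/2}.
\end{equation}

\paragraph{Step 2: the waveguides are decoupled.}
We use an Agmon estimate \cite{Ag}. Let $\Theta:=\frac14k\sqrt\delta\operatorname{dist}(\cdot,D_j(\ell))$. Testing the eigenvalue equation with $\re^{2\Theta}\varphi$ gives
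\[
k^{-2}\|\nabla(\re^\Theta\varphi)\|^2+\int\big(E-k^{-2}|\nabla\Theta|^2\big)\re^{2\Theta}\varphi^2=\eta\int\omega_j\varphi^2\leq\delta .
\]
Since $E-k^{-2}|\nabla\Theta|^2\geq3\delta/16$, it follows that $\|\re^\Theta\varphi\|+k^{-1}\|\re^\Theta\nabla\varphi\|\leq C$. Outside $D_j(2\ell)$ we have $\re^{-\Theta}\leq k^{-2}$, by \eqref{eq:adm}.

Let $\zeta_j\in C_c^\infty(D_j(3\ell);[0,1])$ equal $1$ on $D_j(2\ell)$, with $|\nabla\zeta_j|\leq C/\ell\leq Ck$ and $|\Delta\zeta_j|\leq Ck^2$. Put $\tilde\varphi:=\zeta_j\varphi$. On the support of $\zeta_j$ we have $W_y=\eta\omega_j$, and hence
\begin{equation}\label{eq:quasi}
\big\|(-k^{-2}\Delta_{S^{d-1}}-W_y+E)\tilde\varphi\big\|=k^{-2}\big\|2\nabla\zeta_j\cdot\nabla\varphi+\varphi\Delta\zeta_j\big\|\leq Ck^{-2}.
\end{equation}

\paragraph{Step 3: the probes.}
To avoid boundary terms in \eqref{eq:nonstat}, we define the probes on the larger sets
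\[
\Omega_j:=\{r\theta:1<r<3,\ \theta\in D_j(3\ell)\},
\]
with $\epsilon_y$ given there by the same formula. Let $T_j:\cH\to L^2(\Omega_j)$ be restriction to $\Omega\cap\Omega_j$ followed by extension by zero. The $\Omega_j$ are disjoint, and so
\begin{equation}\label{eq:disjoint}
\sum_{j=1}^s\|T_jv\|^2\leq\|v\|_\cH^2 .
\end{equation}
Fix $\chi\in C_c^\infty(1,3)$ equal to $1$ near $2$, and let
\[
S_E(r):=\int_2^r\big(1+E\varrho^{-2}\big)^{1/2}d\varrho,\qquad
v_j:=\chi(r)\Big(\cos\big(kS_E(r)\big)-\frac{\ri\sin\big(kS_E(r)\big)}{S_E'(2)}\Big)\tilde\varphi(\theta).
\]
Define $e_j:=k(-k^{-2}\Delta-\epsilon_y)v_j\in L^2(\Omega_j)$. This depends continuously on $y_j$ and does not depend on the other parameters.

On $\Gamma$ we have $v_j=\tilde\varphi$ and $\partial_rv_j+\ri kv_j=0$, which is the adjoint boundary condition. Green's identity and \eqref{eq:mass} therefore give
\begin{equation}\label{eq:probe2}
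(T_ju_y,e_j)=k\,a_y(u_y,v_j)=kF(v_j)=2^{d-1}\int_{S^{d-1}}\tilde\varphi\geq c_2s^{-1/2}
\end{equation}
for some $c_2>0$.

In polar coordinates,
\[
-k^{-2}\Delta-\epsilon_y=-k^{-2}\Big(\partial_r^2+\frac{d-1}r\partial_r\Big)-1+r^{-2}\big(-k^{-2}\Delta_{S^{d-1}}-W_y\big).
\]
Using \eqref{eq:quasi} and $(S_E')^2=1+Er^{-2}$, we obtain
\[
e_j=\tilde\varphi(\theta)\sum_\pm A_\pm(r)\,\re^{\pm\ri kS_E(r)}+O_{L^2}(k^{-1}),
\]
where the $A_\pm$ are supported in $\operatorname{supp}\chi$ and uniformly bounded in $C^2$. In particular, $\|e_j\|\leq C$.

Let $E$ and $\hat E$ correspond to $y_j\neq y_j'$. By \eqref{eq:E}, $|E-\hat E|\geq\delta|y_j-y_j'|/16$. The function
\[
\frac{S_E'-S_{\hat E}'}{E-\hat E}=\frac1{r^2(S_E'+S_{\hat E}')}
\]
is bounded below and bounded in $C^2$, and so is $S_E'+S_{\hat E}'$. Applying \eqref{eq:nonstat} in the variable $r$ to each of the four products gives
\[
\big|\big(e_j(y_j),e_j(y_j')\big)\big|\leq C\big(1+k\delta|y_j-y_j'|\big)^{-2}+Ck^{-1}.
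\]
Since $\delta\leq1$, it follows that
\begin{equation}\label{eq:decor2}
\sup_{y_j}\ \Ex_{y_j'}\big|\big(e_j(y_j),e_j(y_j')\big)\big|\leq\frac C{k\delta}.
\end{equation}

\paragraph{Step 4: proof of (i).}
By Lemma \ref{lem:nontrap} and Step 3, there is $C_2$ such that $\|u_y\|_\cH\leq C_2$ and $\|e_j\|\leq C_2$. Let
\[
\tau:=\min\{1,c_2/(4C_2^2)\},\qquad\gamma:=c_2/(9C_2).
\]
Suppose that $z\in\cK(y)$ and $\|u_y-z\|_\cH\leq\tau\|u_y\|_\cH$. By \eqref{eq:disjoint}, each of the inequalities
\[
\|T_j(u_y-z)\|\leq2\tau C_2s^{-1/2},\qquad\|T_jz\|\leq4C_2s^{-1/2}
\]
fails for at most $s/4$ indices. Hence both hold on some set $I$ of $q:=s/2$ indices. For $j\in I$, \eqref{eq:probe2} gives
\begin{equation}\label{eq:good}
|(T_jz,e_j)|\geq\tfrac12c_2s^{-1/2}>\gamma\|T_jz\| .
\end{equation}

Now fix a set $I$ of $q$ indices, and condition on $(y_j)_{j\notin I}$. Then $\cK$ is a search space of type $(n,m)$ in the remaining $q$ variables. These variables are independent and each probe depends on only one of them. Thus \eqref{eq:decor2} gives \eqref{eq:schur} with $\beta=(C/(k\delta))^q$. By Lemma \ref{lem:count}, the probability that some $z\in\cK(y)$ satisfies \eqref{eq:good} for all $j\in I$ is at most
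\[
\Big(\frac C{\gamma^2k\delta}\Big)^q\binom{n+q-1}q\binom{qm+q}q\leq\bigg(\frac{C\re^2(m+1)}{\gamma^2k\delta}\Big(1+\frac nq\Big)\bigg)^q ,
\]
where we used $\binom Mq\leq(\re M/q)^q$. There are at most $2^s=4^q$ sets $I$, and summing over them proves \eqref{eq:shell}.

\paragraph{Step 5: proof of (ii) and (iii).}
By (i) and Lemma \ref{lem:krylov}, a reusable preconditioner serves $y$ in $m$ GMRES steps with probability at most
\[
\bigg(\frac{Cm}{k\delta}\Big(1+\frac ms\Big)\bigg)^{s/2}.
\]
This is at most $\re^{-s}$ if $m\leq c\min\{k\delta,(k\delta s)^{1/2}\}$ with $c$ small enough.

Since $k\sqrt\delta\geq\sqrt k$, for $k\geq k_0$ the largest even $s$ allowed by \eqref{eq:adm} satisfies $s\geq c(k\sqrt\delta/\log k)^{d-1}$. Hence $s\geq ck\delta$ if $d=3$, and $s\geq ck\delta/(\sqrt\delta\log k)$ if $d=2$. In both cases the condition on $m$ follows from \eqref{eq:threshold}, after decreasing $c$. A union bound gives $\Jg(m)\geq\re^s$, which proves (ii).

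Part (iii) is Theorem \ref{thm:upper}(i) with $\epsilon_2=1$ and $\rho=C_1k$. \qed

\end{document}
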